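# The Scaled Relative Graph of a Linear Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear map known only on a subspace of a Hilbert space has a scaled relative graph (SRG). We determine how much this set must grow when the map is extended to a bounded operator on a Hilbert space. For complex subspaces of dimension $n$, the worst case growth in the hyperbolic metric is $\log\log n-\log\log\log n+O(1)$. The corresponding loss in the lower bounds for $T-\alpha I$, with $\alpha$ real, is a factor of exact order $\log n/\log\log n$. We also construct a bounded operator for which every Hilbert space extension either has spectrum outside the closure of its SRG, or enlarges the SRG by an infinite hyperbolic distance.

## 1. Introduction

The scaled relative graph of Ryu, Hannah and Yin [18] records the gains and angles of the input-output pairs of an operator as a subset of the complex plane. Pates [15] showed that for a linear operator it is a numerical range in disguise, and deduced that it is hyperbolically convex. He also identified a limitation. The closure of the SRG contains the approximate point spectrum, but can miss the rest of the spectrum. His example is the right shift. There the defect is harmless, because the right shift extends to the bilateral shift, which has the same closed SRG and no spectrum outside it.

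This suggests asking whether the SRG can always be kept under control while an operator is extended. The question already makes sense for finitely many input-output pairs. These define a linear map on a subspace, and hence an SRG. Is there an operator that reproduces the pairs and has nearly the same SRG? Nauta and Pates have since extended the convexity theorem to closed operators with arbitrary domains [13], and computed SRGs of linear systems from data [14]. Those results describe the SRG of a given operator, whereas here the operator is to be chosen.

The closest earlier work concerns extensions that reduce the spectrum. Read [16] proved that every Hilbert space operator has a Hilbert space extension whose spectrum is the approximate point spectrum of the original. Bollobás [4] showed that in commutative Banach algebras two inverses cannot always be adjoined with optimal norms. Badea and Müller [2] studied bounds on the powers of a single adjoined inverse. Batty and Geyer [3] observed that Read's Banach space theorem comes without resolvent estimates, and asked for explicit ones on the unit circle. We consider the real axis, which is where the SRG specifies a bound, and ask for an estimate comparable to that bound at every point. We are not aware of an earlier proof that the loss in this problem is unbounded, or of an upper bound that depends only on the dimension. We obtain both, with matching orders.

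Section 2 fixes notation and states the classical results we use. Section 3.1 gives the sharp finite dimensional theorem. Section 3.2 shows that the limitation found in [15] cannot in general be repaired by an extension at finite hyperbolic distance, even after a similarity. Section 3.3 treats real Hilbert spaces.

## 2. Notation and preliminaries

### 2.1. Basic notation

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. For $n\ge1$, define $\lambda_n\ge1$ by
$$\lambda_n^{\lambda_n}=n.$$
As $n\to\infty$ we have $\lambda_n\sim\log n/\log\log n$, so that $\log\lambda_n=\log\log n-\log\log\log n+o(1)$.

### 2.2. Partial operators and extensions

Hilbert spaces are complex until Section 3.3, and inner products are linear in the first variable. An *operator* is bounded, linear and everywhere defined. A *partial operator* is a bounded linear map $T:\mathcal L\to\mathcal H$, where $\mathcal L$ is a nonzero closed subspace of $\mathcal H$, possibly all of it. An *extension* of $T$ is an operator $A$ on a Hilbert space containing $\mathcal H$ such that $Ax=Tx$ for $x\in\mathcal L$.

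We write $T-\alpha$ for the map $x\mapsto Tx-\alpha x$, and put
$$\mathrm m(T)=\inf\{\|Tx\|:x\in\mathcal L,\ \|x\|=1\}.$$
The approximate point spectrum of an operator $A$ is $\sigma_{\rm ap}(A)=\{\zeta:\mathrm m(A-\zeta)=0\}$. It contains the boundary of the spectrum $\sigma(A)$. Hence a connected set that avoids $\sigma_{\rm ap}(A)$ lies either inside $\sigma(A)$ or outside it.

### 2.3. The scaled relative graph

The set $\mathrm{SRG}(T)$ consists of all $z\in\mathbb C$ such that
$$(\operatorname{Re}z,|z|^2)=(\operatorname{Re}\langle Tx,x\rangle,\|Tx\|^2)\tag{2.1}$$
for some unit vector $x\in\mathcal L$. By the Toeplitz–Hausdorff theorem, the pairs (2.1) form a convex subset of $\mathbb R^2$. This is the convexity theorem of [15] in different coordinates, which also appear in Lakos's work on the conformal range [12].

If $z$ corresponds to $x$ and $\alpha$ is real, then $|z-\alpha|=\|(T-\alpha)x\|$. Thus the Euclidean distance from $\alpha$ to $\mathrm{SRG}(T)$ is $\mathrm m(T-\alpha)$.

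Identify $z$ with $\bar z$, and give the non-real points the hyperbolic metric $|dz|/|\operatorname{Im}z|$. Its distance function $\varrho$ satisfies
$$\cosh\varrho(z,a+ih)=\frac{|z-a|^2+h^2}{2h|\operatorname{Im}z|}\qquad(a\in\mathbb R,\ h>0).\tag{2.2}$$
The SRG of an extension $A$ contains that of $T$. We measure the difference by the *excess*
$$e(A,T)=\sup_{z\in\mathrm{SRG}(A)\setminus\mathbb R}\ \inf_{w\in\mathrm{SRG}(T)\setminus\mathbb R}\varrho(z,w),$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

For real $\alpha$, the function $\log|z-\alpha|$ is 1-Lipschitz with respect to $\varrho$. By convexity, the non-real points are dense in $\mathrm{SRG}(A)$ unless this set is a single real point. It follows in either case that
$$\mathrm m(A-\alpha)\ge \exp(-e(A,T))\,\mathrm m(T-\alpha)\qquad(\alpha\in\mathbb R).\tag{2.3}$$
The excess therefore controls the relative error in the lower bounds that are read off from the SRG.

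### 2.4. Two classical results

The first is the operator Fejér–Riesz theorem [17, Chapter 6]. Let $Q$ be a polynomial of degree $2k$ whose coefficients are operators on a Hilbert space, with $Q(u)\ge0$ for real $u$. Then $Q(u)=G(u)^*G(u)$ for real $u$, where $G$ has degree $k$ and its coefficients act on the same space. For a monic matrix polynomial, $G$ can be taken monic with all zeros of $\det G$ in the closed upper half-plane [8, Chapter 12].

The second is a Bernstein inequality for rational functions [5]. Let $f(\gamma)=P(\gamma)/\prod_{k=1}^n(\gamma-z_k)$, where $\deg P\le n$ and $\operatorname{Im}z_k>0$. Then for real $\gamma$,
$$|f'(\gamma)|\le\beta(\gamma)\sup_{\mathbb R}|f|,\qquad\beta(\gamma)=\sum_{k=1}^n\frac{2\operatorname{Im}z_k}{|\gamma-z_k|^2}.\tag{2.4}$$
Note that $\int_{\mathbb R}\beta=2\pi n$.

## 3. Results

### 3.1. Extension from a finite dimensional subspace

The main theorem determines the worst case excess up to an additive constant. Its lower bound allows extensions to spaces of any dimension.

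**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $n\ge1$.*

*i) Every partial operator $T$ with an $n$-dimensional domain has an extension $A$ such that*
$$e(A,T)\le\log\lambda_n+C,\qquad \mathrm m(A-\alpha)\ge\frac{\mathrm m(T-\alpha)}{C\lambda_n}\quad\text{for all }\alpha\in\mathbb R.$$
*If $\dim\mathcal H\ge4n$, then $A$ can be chosen to act on $\mathcal H$.*

*ii) There is a partial operator $T_n:\mathbb C^n\to\mathbb C^{n+1}$, with a real matrix, such that every extension $A$ satisfies*
$$e(A,T_n)\ge\log\lambda_n-C,\qquad \mathrm m(A-\alpha)<\frac{C\,\mathrm m(T_n-\alpha)}{\lambda_n}\quad\text{for some }\alpha\in\mathbb R.$$

Two examples precede the proof. The first explains why $\alpha$ is real, and the second supplies $T_n$.

**Example 1 (A single pair).** Let $Te_1=e_2$ on the span of $e_1$ in $\mathbb C^2$. Then $\mathrm{SRG}(T)=\{\pm i\}$, and rotation through a right angle is an extension of excess zero. On the other hand, $\mathrm m(T-\zeta)\ge1$ for every complex $\zeta$, while every extension has an approximate eigenvalue. So part i) has no analogue, with any constant, that covers all complex $\alpha$.

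**Example 2 (The extremal operator).** Put $t_j=4^{-j}$ and $\Lambda=\{0,t_1,t_2,\dots\}$. Let $\mathcal H$ have an orthonormal basis consisting of $w_j,v_j$ for $j\ge1$ and $r_k$ for $k\ge0$. Define an operator $T$ by
$$Tw_j=t_jw_j,\qquad Tv_j=t_jv_j+t_j^2(r_0-w_j),\qquad Tr_k=2r_{k+1}.\tag{3.1}$$
Let $\mathcal L_n$ be the span of the first $n$ vectors in the list $w_1,v_1,w_2,v_2,\dots$, and let $\mathcal L_\infty$ be the closed span of the whole list. Write $T_n:\mathcal L_n\to\mathcal L_n\oplus\mathbb Cr_0$ for the restriction of $T$. We claim that
$$\mathrm m(T_n-\alpha)\ge\tfrac14\operatorname{dist}(\alpha,\Lambda)\qquad(\alpha\in\mathbb R,\ 1\le n\le\infty),\tag{3.2}$$
$$\mathrm m(T-\alpha)\ge\tfrac19\operatorname{dist}(\alpha,\Lambda)\qquad(-1\le\alpha\le1).\tag{3.3}$$

For (3.2), take $u=\sum(a_jw_j+b_jv_j)$. Then
$$y:=(T-\alpha)u=\sum_j(t_j-\alpha)(a_jw_j+b_jv_j)-\sum_jt_j^2b_jw_j+\Big(\sum_jt_j^2b_j\Big)r_0.$$
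There is an index $k$ such that $|t_j-\alpha|\ge t_j/2$ for all $j\ne k$. The $v_j$ coordinates of $y$ and the Cauchy–Schwarz inequality give
$$\sum_{j\ne k}t_j^2|b_j|\le2\Big(\sum_jt_j^2\Big)^{1/2}\|y\|\le\|y\|.$$
The $r_0$ coordinate then gives $t_k^2|b_k|\le2\|y\|$. Projecting $y$ onto $\mathcal L_\infty$, we obtain $\operatorname{dist}(\alpha,\Lambda)\|u\|\le\|y\|+3\|y\|$.

For (3.3), let $u'=\sum c_kr_k$ and now put $y=(T-\alpha)(u+u')$. The $r_{k+1}$ coordinate of $y$ is $2c_k-\alpha c_{k+1}$, so $\|u'\|\le\|y\|$. The remaining coordinates give $\|(T-\alpha)u\|\le\|y\|+|c_0|\le2\|y\|$. Now use (3.2) and $\operatorname{dist}(\alpha,\Lambda)\le1$.

The point of (3.1) is that $r_0-w_j$ lies in the range of $T-t_j$. In an extension with comparable lower bounds, the unit vector $r_0$ must therefore have a substantial spectral component at every scale $t_j$. The first lemma limits how often this can happen. It is in the spirit of the $\ell^q$ estimates for bases due to Gurariĭ and Gurariĭ [9] and James [11], and the proof uses Stein's method of analytic families [19]. Put
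$$\psi_j(z)=\frac{t_jz}{(t_j+z)^2}.$$

**Lemma 1.** *Let $K\ge1$, and let $B$ be an operator such that $B+t$ is invertible and $\|t(B+t)^{-1}\|\le K$ for all $t>0$. Then for every unit vector $r$ and every $N\ge1$,*
$$\frac1N\sum_{j=1}^N\|\psi_j(B)r\|\lesssim K^4N^{-1/(25K)}.$$

*Proof.* Put $\eta=1/(\sqrt5K)$ and $s=1-\eta^2$. Since $t\|x\|\le K\|(B+t)x\|$ and $\|Bx\|\le2K\|(B+t)x\|$,
$$\|(B+t)x\|^2\ge\eta^2\big(\|Bx\|^2+t^2\|x\|^2\big).$$
Hence $sB^*B+2u^2\operatorname{Re}B+su^4I\ge0$ for real $u$. Factor this polynomial as $G(u)^*G(u)$ with $G(u)=G_0+uG_1+u^2G_2$. Comparing coefficients gives
$$G_0^*G_0=sB^*B,\qquad G_2^*G_2=sI,\qquad G_1^*G_1+2\operatorname{Re}(G_2^*G_0)=2\operatorname{Re}B.$$
By the first two identities, $G_2^*G_0=EB$ for some $E$ with $\|E\|\le s$. By the third, $X=I-E$ satisfies $\operatorname{Re}(XB)\ge0$.

Let $S=\operatorname{Re}X$, so that $\eta^2I\le S\le2I$. The numerical range of $X$ lies in the disk $|z-1|\le s$. As $s\le\cos\eta$, this disk lies in the sector $|\arg z|\le\pi/2-\eta$. Therefore
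$$S^{-1/2}XS^{-1/2}=I+i\tan\Phi,\qquad\Phi=\Phi^*,\qquad\|\Phi\|\le\pi/2-\eta.$$
With $W=(\cos\Phi)^{-1/2}S^{1/2}$ we have $X=W^*e^{i\Phi}W$ and $\|W\|\|W^{-1}\|\lesssim K^2$. Define
$$Y=(W^*)^{-1}XBW^{-1},\qquad B_\zeta=e^{-i\zeta\Phi}Y.$$
Then $\operatorname{Re}Y\ge0$ and $B_1=WBW^{-1}$.

Consider the strip $0\le\operatorname{Re}\zeta\le1+\eta/4$, and write $\tau=\operatorname{Im}\zeta$. In this strip $(\operatorname{Re}\zeta)\|\Phi\|\le\pi/2-\eta/2$, so
$$\operatorname{Re}e^{i\zeta\Phi}\ge e^{-\pi|\tau|/2}\sin(\eta/2)\,I.$$
Consequently $t(B_\zeta+t)^{-1}=t(Y+te^{i\zeta\Phi})^{-1}e^{i\zeta\Phi}$ exists and has norm $\lesssim Ke^{\pi|\tau|}$. It follows that
$$\|\psi_j(B_\zeta)\|\lesssim K^2e^{2\pi|\tau|}.\tag{3.4}$$

On the imaginary axis there is a better estimate. The operator $B_{i\tau}$ is similar to $e^{\tau\Phi/2}Ye^{\tau\Phi/2}$, which has nonnegative real part, and the similarity has condition number at most $e^{\pi|\tau|/2}$. For nonzero $z$ with $\operatorname{Re}z\ge0$,
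$$\sum_j|\psi_j(z)|\le\sum_j\min(t_j/|z|,|z|/t_j)\le3.$$
Von Neumann's inequality for the half-plane gives $\|\sum_{j\le N}\pm\psi_j(B_{i\tau})\|\le3e^{\pi|\tau|/2}$ for all choices of signs. Averaging over the signs,
$$\sum_{j=1}^N\|\psi_j(B_{i\tau})v\|^2\le9e^{\pi|\tau|}\|v\|^2.\tag{3.5}$$

For unit vectors $v,y_1,\dots,y_N$, consider the analytic function
$$g(\zeta)=\frac{e^{\zeta^2}}N\sum_{j=1}^N\langle\psi_j(B_\zeta)v,y_j\rangle.$$
By (3.4), $|g|\lesssim K^2$ on the strip. By (3.5), $|g|\lesssim N^{-1/2}$ on its left edge. In the three lines theorem at $\zeta=1$, the left edge has weight $\eta/(4+\eta)\ge\eta/5$. Hence $|g(1)|\lesssim K^2N^{-\eta/10}$. Take the supremum over the $y_j$, undo the similarity $W$, and note that $\eta/10\ge1/(25K)$. ∎

**Lemma 2.** *Let $K\ge1$, and let $A$ be an operator with $-1\notin\sigma(A)$ and*
$$\mathrm m(A-\alpha)\ge\operatorname{dist}(\alpha,\Lambda)/K\qquad(-1\le\alpha\le1).$$
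*Suppose there are unit vectors $r,w_1,\dots,w_N$ such that $Aw_j=t_jw_j$ and $r-w_j$ is in the range of $A-t_j$ for each $j$. Then $\lambda_N\lesssim K$.*

*Proof.* The interval $[-1,0)$ avoids $\sigma_{\rm ap}(A)$, and so it avoids $\sigma(A)$. Let $B=A(I+A)^{-1}$. For $t>0$ and $s=t/(1+t)$,
$$t(B+t)^{-1}=sI+(1-s)s(A+s)^{-1}.$$
This has norm at most $K$, so Lemma 1 applies to $B$.

Fix $j$ and a vector $y$. For real $\alpha\ne t_j$ close to $t_j$, apply the hypothesis to the vector $y+w_j/(t_j-\alpha)$. This gives
$$\|w_j+(A-\alpha)y\|\ge\|w_j+(t_j-\alpha)y\|/K.$$
Letting $\alpha\to t_j$ shows that $w_j$ has distance at least $1/K$ from the range of $A-t_j$.

The operator $\psi_j(B)$ preserves this range, and multiplies $w_j$ by $(1+t_j)/(2+t_j)^2\ge1/5$. Therefore $\|\psi_j(B)r\|\ge1/(5K)$ for all $j\le N$. Lemma 1 now yields $N^{1/(25K)}\lesssim K^5$. Thus $N\le(CK)^{CK}$ for an absolute $C\ge1$, which means that $\lambda_N\le CK$. ∎

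*Proof of Theorem 1 ii).* The case $n=1$ is trivial, so let $n\ge2$. Suppose that $A$ extends $T_n$ and that $\mathrm m(A-\alpha)\ge\mathrm m(T_n-\alpha)/\kappa$ for all real $\alpha$. Necessarily $\kappa\ge1$. By (3.2), the negative axis avoids $\sigma_{\rm ap}(A)$. Being connected and unbounded, it avoids $\sigma(A)$.

Lemma 2 with $K=4\kappa$, $r=r_0$ and $N=\lfloor n/2\rfloor$ gives $\lambda_n\le3\lambda_N\lesssim\kappa$. This proves the second inequality, and (2.3) gives the first. ∎

For part i) we need a norm on sequences in which summation, coordinate vectors and truncations are all controlled. The power weight below goes back to Babenko [1], and the estimate for truncations is the argument of Helson and Szegő [10]. For operators $M_1,\dots,M_N$, put
$$\operatorname{var}(M)=\sum_{j=1}^N\|M_j-M_{j+1}\|,\qquad M_{N+1}=0.$$

**Lemma 3.** *Let $\lambda\ge1$, $N\le9\lambda^\lambda$ and $a=1-1/\lambda$. For a sequence $\mathbf x=(x_1,\dots,x_N)$ in a Hilbert space, define*
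$$\|\mathbf x\|_\lambda^2=\lambda\int_{-\pi}^{\pi}\Big\|\sum_jx_je^{ij\theta}\Big\|^2|1-e^{i\theta}|^{-a}\,d\theta.$$

*a) We have $\|\sum_jx_j\|\lesssim\|\mathbf x\|_\lambda$.*

*b) If $x_j$ is the only nonzero entry, then $\|\mathbf x\|_\lambda\lesssim\lambda\|x_j\|$.*

*c) For operators $M_j$ into a second Hilbert space, $\|(M_jx_j)\|_\lambda\le\lambda\operatorname{var}(M)\|\mathbf x\|_\lambda$.*

*d) For a single operator $M$, $\|(Mx_j)\|_\lambda\le\|M\|\|\mathbf x\|_\lambda$.*

*Proof.* Part d) is immediate, and b) holds because the weight has integral $\lesssim1/(1-a)=\lambda$. Write $g(\theta)=\sum x_je^{ij\theta}$.

For a), let $V$ be the de la Vallée Poussin kernel whose Fourier coefficients equal 1 for $|j|\le N$. It satisfies $|V(\theta)|\lesssim\min(N,1/(N\theta^2))$, so
$$\int_{-\pi}^{\pi}|V|^2|1-e^{i\theta}|^a\,d\theta\lesssim N^{1-a}\le9\lambda.$$
Apply the Cauchy–Schwarz inequality to $\sum x_j=\frac1{2\pi}\int gV$.

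For c), the function $\varphi=(1-e^{i\theta})^{-a}$ lies in the Hardy space $H^1$, and
$$\operatorname{Re}\varphi\ge\cos(a\pi/2)|\varphi|\ge|\varphi|/\lambda.$$
Let $g_k=\sum_{j\le k}x_je^{ij\theta}$. The function $\varphi\langle g-g_k,g_k\rangle$ has only positive frequencies, so its integral vanishes. Hence
$$\frac1\lambda\int\|g_k\|^2|\varphi|\le\operatorname{Re}\int\varphi\langle g,g_k\rangle.$$
By Cauchy–Schwarz, truncation to the first $k$ entries has norm at most $\lambda$. Summation by parts and d) give c). ∎

*Proof of Theorem 1 i).* Write $\lambda=\lambda_n$. If $T$ is multiplication by a real number, extend it by the same formula. Otherwise, replace $T$ by $c(T-\alpha_0)$ with $c>0$ and $\alpha_0$ real, so that
$$\|T\|=\min_{\alpha\in\mathbb R}\|T-\alpha\|=1.$$
The assertions are invariant under this change.

We then have $i\in\mathrm{SRG}(T)$. Indeed, if not, convexity would force all points of the SRG on the unit circle to have real parts of one strict sign. By compactness, a small real shift would then reduce the norm.

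We will construct an extension satisfying
$$\mathrm m(T-\alpha)\big(\|y\|+\|Ay\|\big)\le\mu\|(A-\alpha)y\|\quad\text{for all }y\text{ and all }\alpha\in\mathbb R,\tag{3.6}$$
with $\mu\lesssim\lambda$. This contains the required bound on $\mathrm m(A-\alpha)$, and Step 6 derives the bound on the excess from it. Until Step 5, assume that $\mathrm m(T-\alpha)>0$ for all real $\alpha$. Regard $T$ as a map into $\mathcal H_0=\mathcal L+T\mathcal L$, which has dimension at most $2n$.

*Step 1: a square matrix with the same SRG.* Factor the monic matrix polynomial $(T-\alpha)^*(T-\alpha)$. This gives an operator $Z$ on $\mathcal L$, with eigenvalues in the open upper half-plane, such that
$$\|(Z-\alpha)x\|=\|(T-\alpha)x\|\qquad(x\in\mathcal L,\ \alpha\in\mathbb R).\tag{3.7}$$
In particular $\|Z\|=1$. Set
$$F=T-Z:\mathcal L\to\mathcal H_0,\qquad R_\zeta=(Z-\zeta)^{-1},\qquad\Gamma=\{\zeta:|\zeta|=3\}.$$
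Define $d(\zeta)=\mathrm m(T-\zeta)$ for real $\zeta$, and $d(\zeta)=2$ on $\Gamma\setminus\mathbb R$. For $\zeta\in\mathbb R\cup\Gamma$,
$$\|R_\zeta\|\le1/d(\zeta),\qquad\|FR_\zeta\|\le2,\qquad d(\zeta)\le\sqrt2\,|\zeta-i|.\tag{3.8}$$
For real $\zeta$, the middle bound holds because $FR_\zeta x=(T-\zeta)R_\zeta x-x$ and $(T-\zeta)R_\zeta$ is an isometry. On $\Gamma$ it follows from $\|F\|\le2$.

*Step 2: reduction to finitely many shifts.* Form $\beta$ in (2.4) from the eigenvalues of $Z$, counted with multiplicity. Choose $-2=\gamma_1<\dots<\gamma_N=2$ so that $\beta$ has integral at most 1 between consecutive points. This is possible with $N\le2\pi n+2\le9n$. We claim that for $\xi\in\mathcal L$,
$$\sup_{\zeta\in\mathbb R\cup\Gamma}\|R_\zeta^*\xi\|\le2\max_j\|R_{\gamma_j}^*\xi\|.\tag{3.9}$$

Call the left side $M$. For $|\zeta|\ge2$ we have $\|R_\zeta^*\xi\|\le\|\xi\|\le\|R_0^*\xi\|$, so $M$ is attained at some $\gamma_*\in[-2,2]$. Choose a unit vector $x$ such that $f(\gamma)=\langle R_\gamma x,\xi\rangle$ has modulus $M$ at $\gamma_*$. For some $j$, the integral of $\beta$ between $\gamma_*$ and $\gamma_j$ is at most $1/2$. By (2.4), $|f(\gamma_j)|\ge M/2$, which proves (3.9).

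*Step 3: a second inner product on $\mathcal L$.* Using Lemma 3, define a Hilbert norm on $\mathcal L^N$ by
$$\nu(\mathbf x)^2=\|\mathbf x\|_\lambda^2+\|(FR_{\gamma_j}x_j)\|_\lambda^2,$$
and put
$$p(\xi)=\sup\Big\{\Big|\sum_j\langle R_{\gamma_j}x_j,\xi\rangle\Big|:\nu(\mathbf x)\le1\Big\}.$$
This is the dual norm of $\nu$ composed with the injective linear map $\xi\mapsto(R_{\gamma_j}^*\xi)_j$. It is therefore a Hilbert norm on $\mathcal L$. We claim that for $h\in\mathcal H_0$, $\xi\in\mathcal L$ and $\zeta\in\mathbb R\cup\Gamma$,
$$p(F^*h)\lesssim\|h\|,\qquad\|R_\zeta^*\xi\|\lesssim\lambda p(\xi),\qquad p(R_\zeta^*\xi)\lesssim\frac{\lambda}{d(\zeta)}p(\xi).\tag{3.10}$$

The first bound is Lemma 3 a) applied to $(FR_{\gamma_j}x_j)$. For the second, test $p$ on sequences with one nonzero entry. Lemma 3 b) and (3.8) give $\|R_{\gamma_j}^*\xi\|\lesssim\lambda p(\xi)$, and (3.9) extends this to all $\zeta$.

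Since resolvents commute, the third bound follows once we show that
$$\nu\big((R_\zeta x_j)\big)\lesssim\lambda\,\nu(\mathbf x)/d,\qquad d=d(\zeta).\tag{3.11}$$
Lemma 3 d) handles the first term of $\nu$. For the second term, call $j$ *near* if $\zeta$ is real and $|\gamma_j-\zeta|\le d/2$, and *far* otherwise. Put
$$M_j=\begin{cases}FR_{\gamma_j}R_\zeta&j\text{ near},\\0&j\text{ far},\end{cases}\qquad f_j=\begin{cases}0&j\text{ near},\\(\gamma_j-\zeta)^{-1}&j\text{ far}.\end{cases}$$
The resolvent identity gives
$$FR_{\gamma_j}R_\zeta x_j=M_jx_j+f_jFR_{\gamma_j}x_j-f_jFR_\zeta x_j.\tag{3.12}$$

Suppose $\zeta$ is real. On the interval $|\gamma-\zeta|\le d/2$ we have $\|R_\gamma\|\le2/d$. Thus $FR_\gamma R_\zeta$ has norm at most $2/d$ there, and its derivative $FR_\gamma^2R_\zeta$ has norm at most $4/d^2$. Including the two jumps, $\operatorname{var}(M)\le8/d$. Monotonicity on either side of $\zeta$ gives $\operatorname{var}(f)\le8/d$.

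If $\zeta\in\Gamma\setminus\mathbb R$, then every $M_j$ is zero and $\operatorname{var}(f)\le5=10/d$. In both cases, applying Lemma 3 c), d) and (3.8) to (3.12) proves (3.11).

*Step 4: the extension.* Give $\mathcal K=\mathcal L\oplus\mathcal L\oplus\mathcal H_0$ the squared norm $\|x\|^2+p(\xi)^2+\|h\|^2$. Let $P$ be the orthogonal projection of $\mathcal H_0$ onto $\mathcal L$, and define
$$A(x,\xi,h)=\big(Zx-\xi,\ Z^*\xi,\ ih+(T-i)x\big),\qquad Jh=(Ph,\ F^*h,\ h).$$
Comparing coefficients in (3.7) gives $T^*T=Z^*Z$ and $PTx+T^*x=Zx+Z^*x$ for $x\in\mathcal L$. Since $F^*=T^*-Z^*P$, it follows that
$$Zx-F^*x=PTx,\qquad F^*Tx=Z^*(Zx-PTx)=Z^*F^*x.$$
Hence $AJx=JTx$ for all $x\in\mathcal L$.

The eigenvalues of $A$ are those of $Z$ and $Z^*$ together with $i$, so they lie in the closed unit disk. For $\zeta\in\mathbb R\cup\Gamma$, the solution of $(A-\zeta)(x,\xi,h)=(x',\xi',h')$ is
$$\xi=R_{\bar\zeta}^*\xi',\qquad x=R_\zeta(x'+\xi),\qquad h=\frac{h'-(T-i)x}{i-\zeta}.$$
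Use the third bound in (3.10) for $p(\xi)$, and the second for the term $\|\xi\|$ arising in $x$. Together with (3.8), this gives
$$\|(A-\zeta)^{-1}\|\lesssim\lambda/d(\zeta)\qquad(\zeta\in\mathbb R\cup\Gamma).\tag{3.13}$$

By the first bound in (3.10), $\|h\|\le\|Jh\|\lesssim\|h\|$. Renorm $\mathcal K$ by giving $Jh+k$, for $k\perp J\mathcal H_0$, the squared norm $\|h\|^2+\|k\|^2$. This changes norms by at most an absolute factor and makes $J$ an isometry. Identifying $\mathcal H_0$ with its image, $A$ extends $T:\mathcal L\to\mathcal H_0$ and still satisfies (3.13).

For $|\alpha|\le4$, inequality (3.6) follows from (3.13), because $d(\alpha)\le5$ and $\|Ay\|\le\|(A-\alpha)y\|+4\|y\|$. For $|\alpha|>4$, the formula
$$A(A-\alpha)^{-1}=\frac1{2\pi i}\int_\Gamma\frac{\zeta}{\zeta-\alpha}(\zeta-A)^{-1}\,d\zeta$$
shows that $\|A(A-\alpha)^{-1}\|\lesssim\lambda/|\alpha|\lesssim\lambda/d(\alpha)$. Together with (3.13), this gives (3.6) in that case too.

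*Step 5: removal of the extra assumption.* Taking a direct sum with $iI$ preserves (3.6) up to an absolute factor, since $\mathrm m(T-\alpha)\le\sqrt2|\alpha-i|$. We may therefore take $\dim\mathcal K=4n$.

For general $T$ with $\|T\|=1$, consider
$$T^{(\varepsilon)}x=(1+\varepsilon^2)^{-1/2}(Tx,\varepsilon x)\in\mathcal H\oplus\mathcal L,$$
with domain $\mathcal L\oplus0$. It has norm 1 and $\mathrm m(T^{(\varepsilon)}-\alpha)>0$ for all real $\alpha$, which is all that Steps 1–4 used. We obtain extensions $A_\varepsilon$ on $\mathbb C^{4n}$, with isometric embeddings $U_\varepsilon$ of $\mathcal L$. Letting $\alpha\to\infty$ in (3.6) gives $\|A_\varepsilon\|\le\mu$.

Along a sequence $\varepsilon\to0$, these maps converge to some $A$ and $U$, and (3.6) holds in the limit. Inner products also converge, so
$$x+Ty\longmapsto Ux+AUy$$
is a well-defined isometry of $\mathcal H_0$ into $\mathbb C^{4n}$. Enlarge $\mathcal H$ to dimension $4n$ if necessary. Use this isometry to identify $\mathbb C^{4n}$ with a subspace of $\mathcal H$ containing $\mathcal H_0$, and let $A$ act as $iI$ on the orthogonal complement. This is an extension of $T$ satisfying (3.6).

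*Step 6: the excess.* Let $z=a+ib\in\mathrm{SRG}(A)$ with $b>0$. Put $\delta=\mathrm m(T-a)$ and $\rho=|a-i|\ge1$. Taking $\alpha=a$ and $\alpha\to\infty$ in (3.6) gives
$$\delta(1+|z|)\le\mu b,\qquad 1+|z|\le\mu.$$

If $\delta\ge\rho/3$, then $b\ge\rho^2/(3\mu)$, because $\rho\le1+|z|$. By (2.2),
$$\cosh\varrho(z,i)=\frac{\rho^2+b^2}{2b}\le2\mu.$$
So $z$ is within distance $\log(4\mu)$ of the point $i\in\mathrm{SRG}(T)$.

If $\delta<\rho/3$, let $h$ be the point of $[\delta,\rho/3]$ closest to $b$. Then $h>0$ and $\varrho(z,a+ih)=|\log(h/b)|\le\log(3\mu)$. The set
$$\{(\operatorname{Re}w-a,\ |w-a|^2):w\in\mathrm{SRG}(T)\}$$
is convex, and its second coordinate takes the values $\delta^2$ and $\rho^2$. It therefore contains points with second coordinates $h^2$ and $9h^2$. Their midpoint corresponds to some $w\in\mathrm{SRG}(T)$ with $|w-a|^2=5h^2$ and $|\operatorname{Re}w-a|\le2h$. Thus $|\operatorname{Im}w|\ge h$, and (2.2) gives $\cosh\varrho(w,a+ih)\le3$.

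In both cases $z$ is within distance $\log(18\mu)$ of $\mathrm{SRG}(T)$. Since $\mu\lesssim\lambda_n$, the proof is complete. ∎

### 3.2. Extensions whose SRG contains the spectrum

Theorem 1 of [15] gives several conditions equivalent to $\sigma(A)\subseteq\operatorname{cl}\mathrm{SRG}(A)$. By Read's theorem, every operator has an extension that meets them. The next result shows that all such extensions may have infinite excess. Part i) applies in particular to every extension whose spectrum is $\sigma_{\rm ap}(T)$.

**Theorem 2.** *Let $T$ be the operator (3.1), or any operator similar to it. Then $[-1,1]\setminus\Lambda$ avoids $\sigma_{\rm ap}(T)$, and every extension $A$ of $T$ has the following properties.*

*i) If $-1\notin\sigma(A)$, then*
$$\inf_{\alpha\in[-1,1]\setminus\Lambda}\frac{\mathrm m(A-\alpha)}{\mathrm m(T-\alpha)}=0.$$

*ii) If $\sigma(A)\subseteq\operatorname{cl}\mathrm{SRG}(A)$, then $e(A,T)=\infty$.*

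*Proof.* First let $T$ be given by (3.1). The statement about $\sigma_{\rm ap}(T)$ follows from (3.3). If the infimum in i) were positive, then (3.3) would allow us to apply Lemma 2 with one value of $K$ and every $N$. This is impossible because $\lambda_N\to\infty$.

An extension of $STS^{-1}$ is similar, through $S\oplus I$, to an extension of $T$. A similarity preserves the spectrum, and changes the quantities $\mathrm m(\,\cdot-\alpha)$ by at most a factor independent of $\alpha$. Hence these conclusions hold for all operators similar to $T$.

For ii), suppose that $e(A,T)$ is finite. By (2.3), $\mathrm m(A+1)>0$. So $-1$ lies outside $\operatorname{cl}\mathrm{SRG}(A)$, and hence outside $\sigma(A)$. Now (2.3) contradicts i). ∎

### 3.3. Real Hilbert spaces

The definitions of Section 2.3 also make sense over $\mathbb R$. As in [15], dimension two is exceptional, because the SRG need not be convex there.

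**Theorem 3.** *For $n\ne2$, the inequalities in both parts of Theorem 1 hold for partial operators and extensions on real Hilbert spaces, with the extension in part i) allowed to act on a larger space.*

*Proof.* Complexification preserves $\mathrm m(T-\alpha)$ for real $\alpha$, and replaces the set of pairs (2.1) by its convex hull. This set is a point when $n=1$, and is already convex when $n\ge3$ by Brickman's theorem [6]. So complexification preserves $\mathrm{SRG}(T)$.

For part i), extend the complexification of $T$. Regard the resulting space as a real Hilbert space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. This changes neither the SRG nor the lower bounds, and the original real space is embedded isometrically.

For part ii), the case $n=1$ is trivial, so let $n\ge3$. The matrix of $T_n$ is real, and any real extension acts on a space of dimension at least four. By [15, Theorem 2], its complexification has the same SRG. Now apply Theorem 1 ii). ∎

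## 4. Conclusions

The SRG of a linear map on an $n$-dimensional complex subspace can be matched by an everywhere defined operator to within hyperbolic distance $\log\log n-\log\log\log n+O(1)$. An explicit $(n+1)\times n$ matrix shows that only the bounded term can be improved. In infinite dimensions no finite bound survives. In particular, the restriction to the approximate point spectrum in [15] cannot in general be removed by a similarity followed by a Hilbert space extension of finite excess. The optimal bounded term in Theorem 1 is not determined here. One route to it is through the Hermitian solutions of Riccati equations [7], which describe the factorisations in (3.7).
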